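# How Much Lookahead Does Stopped Information Complexity Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Stopped information complexity replaces the single query of the information ratio by an adaptive experiment. Xu (2026) proved that it determines the dimension exponent of regret in stochastic bandit convex optimization, and that continuation removes the known one-query obstruction of order $d^2$. We ask how long and how adaptive the experiment must be before it improves on one query.

For the full convex class at polynomially small risk scales $b\le d^{-2}$, the worst-case ratio remains $\widetilde\Theta(d^2)$ under either of two restrictions, stated up to logarithms:

- at most $d^{1/3}$ rounds of adaptivity, with any number of queries;
- at most $d^{5/2}/b^2$ queries, with any amount of adaptivity.

The second threshold is the best known lower bound for solving the entire optimization problem to accuracy $b$. Within these limits, the local-to-global transfer cannot certify a regret exponent below $3/2$. The hard priors are nevertheless easy for unrestricted experiments, with values as small as $\widetilde O(d)$.

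For the dimple family we determine the whole hierarchy. Its value with $k$ rounds is $\widetilde\Theta(d^{1+1/(2^k-1)})$.

## 1 Introduction

A continuous convex loss $F:\mathcal C\to[0,1]$ on a convex body $\mathcal C\subset\mathbb R^d$ is drawn from a prior $Q$. A query at $X_t$ returns
$$Y_t=F(X_t)+\xi_t,\qquad \xi_t\overset{\rm iid}{\sim}N(0,1),$$
and incurs regret $F(X_t)-\min F$.

Suppose the Bayes risk is of order $b$. Xu (2026) scores an experiment with transcript $Z$, length $N$ and regret $R$ by
$$\frac{b^2\,\mathbb EN+b\,\mathbb ER}{I(A;Z)+d\,\mathbb P(\mathsf M)}.\tag{1}$$
Here $A$ is a random near-optimal action, and $\mathsf M$ is the event that posterior risk falls by a constant factor. If every state admits an experiment of ratio at most $\Lambda$, where $\Lambda\ge1$, then minimax regret is $\widetilde O(\sqrt{d\Lambda T})$. With unrestricted experiments this bound has the correct dimension exponent.

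**How local can the experiment be?** The converse in that characterization uses a complete low-regret algorithm as its experiment. The appeal of (1) as a tool is that much smaller experiments might suffice.

The dimple family of Bakhtiari, Lattimore and Szepesvári (2025) supports this hope. Its one-query value is $\Omega(d^2)$, but Xu brings it down to $\widetilde O(d)$ with logarithmically many stages and $\widetilde O(d^2/b^2)$ queries, the number that linear losses already need. We ask whether a modest amount of lookahead always removes the $d^2$ obstruction.

**A long plateau.** It does not. Write $\Lambda^{(k)}$ for the worst-case value with $k$ rounds, and $\Lambda^{[L]}$ for the worst-case value with $L$ queries. We prove
$$\boxed{\ \Lambda^{(k)}=\widetilde\Theta(d^2)\ \text{ for }k\le \frac{d^{1/3}}{\operatorname{polylog}d},\qquad \Lambda^{[L]}=\widetilde\Theta(d^2)\ \text{ for }L\le\frac{d^{5/2}}{b^2\operatorname{polylog}d}.\ }\tag{2}$$
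On the prior behind the second bound, the value falls from $\widetilde\Theta(d^2)$ to $O(d^{3/2})$ as $L$ crosses a polylogarithmic window around $d^{5/2}/b^2$.

**The dimple hierarchy.** The dimple family behaves differently. Its exponents for $k=1,2,3,\dots$ rounds are $2,\frac43,\frac87,\dots$. Each fixed number of rounds is polynomially worse than the next, and $(1+o(1))\log_2\log d$ rounds are necessary and sufficient to reach $\widetilde O(d)$.

**Relation to prior work.** The closest results are the one-query bound of Bakhtiari et al. (2025) and Xu's extension of it to nonadaptive designs and fresh uniform directions. Neither covers a second round whose directions depend on the first.

Rajaraman and Han (2026) proved lower bounds of order $d^{4/3}\sqrt T$ for regret and $d^{5/2}/b^2$ for query complexity. Their regret bound forces unrestricted stopped complexity $\widetilde\Omega(d^{5/3})$, which is polynomially below (2). Obozov, Dvinskikh and Gasnikov (2026) show that $\widetilde O(d^{2.708}/b^2)$ queries suffice for optimization. They also describe preprints by mt0-svg and by Peng and Wu with stochastic regret exponents below $3/2$ on the ball, the smaller being about $1.409$. We do not use these upper bounds. By (2), such regret exponents cannot come from a uniform bound on (1) for short or shallow experiments. The adversarial lower bounds discussed by Obozov et al. let the loss change between queries, whereas ours is fixed.

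Our prior combines three known devices: the hidden tube of Rajaraman and Han, the chain of affine pieces of Nemirovski (1994), and a confining wall in the spirit of Bubeck et al. (2019). Setting aside a few well-explored directions and integrating by parts in the others follows Rajaraman and Han and Nguyen and Do (2026). The new feature is that the tube is essentially independent of the target. Overcoming it takes many queries and reveals little about $A$.

Our one-query upper bound uses the convex extension of Fokkema et al. (2024). It is a one-step counterpart of the Gaussian-smoothing analysis of Bakhtiari, Jamieson, Lattimore and Ratliff (2026), and is included to show that (2) is tight. Tracking the overlap with a planted direction, as we do for the dimple family, appears in Simchowitz, El Alaoui and Recht (2018). Doubly exponential schedules are familiar from batched bandits (Perchet et al., 2016).

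Section 2 states the results. Appendix A collects information inequalities, and Appendices B–D contain the proofs.

## 2 Restricted profiles

We use the definitions of Xu (2026). Fix $0<c_A<\gamma<\vartheta<1$. The Bayes risk of $Q$ is $r_{\rm B}(Q)=\min_x\mathbb E[F(x)-\min F]$, and $(Q,b)$ is *active* if $\vartheta b<r_{\rm B}(Q)\le b$. Given $F$, the target $A$ is drawn uniformly from $\{F\le\min F+c_Ab\}$, using coins hidden from the learner.

An experiment makes a positive, integrable number of queries. It must stop once posterior risk is at most $\gamma b$. This event is the *hit* $\mathsf M$, and on it the experiment returns a Bayes action $x_Z$. The transcript includes the experiment's coins. Let $\Pi_b(Q)$ be the infimum of (1).

An experiment has *$k$ rounds* if it performs the following step at most $k$ times. Using its past observations and coins, it commits to a finite or infinite list of actions, and then plays the list in order up to a stopping time.

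Let $\Pi_b^{(k)}(Q)$ be the infimum of (1) over $k$-round experiments, and $\Pi_b^{[L]}(Q)$ the infimum over experiments with $N\le L$. Let $\Lambda^{(k)}(d,b)$ and $\Lambda^{[L]}(d,b)$ be their suprema over all bodies and all priors active at scale $b$.

Throughout, $\ell=(\log d)^2$, $p\ge2$ is fixed, and $d$ is sufficiently large. Constants $c,C$ depend only on $c_A,\gamma,\vartheta,p$.

**Theorem 2.1 (The plateau).** *Let $d^{-p}\le b\le d^{-2}$, $1\le k\le d^{1/3}/\ell^2$ and $1\le L\le d^{5/2}/(\ell^{11}b^2)$. Then both $\Lambda^{(k)}(d,b)$ and $\Lambda^{[L]}(d,b)$ lie between $cd^2/\ell^4$ and $Cd^2\ell$.*

The lower bounds come from a two-parameter family of priors.

**Theorem 2.2 (Separation on one prior).** *Let $b$ and $k$ be as above, and let $k\ell^3\le\kappa\le\sqrt{d/k}$. There is a prior $Q_{k,\kappa}$ on $1$-Lipschitz convex losses from the Euclidean unit ball to $[0,1]$, active at scale $b$, such that*
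$$\Pi_b^{(k)}\ge \frac{cd^2}{\ell^4},\qquad \Pi_b^{[L]}\ge \frac{cd^2}{\ell^4}\quad\text{for }L\le \frac{d^2\kappa}{\ell^{11}b^2},\tag{3}$$
*whereas*
$$\Pi_b\le\Pi_b^{[L]}\le Cd\kappa\quad\text{for }L\ge \frac{Cd^2\kappa}{b^2}.\tag{4}$$

**Proposition 2.3 (One query).** *For every convex body and every active $(Q,b)$ with $b\le1$,*
$$\Pi_b^{[1]}(Q)\le Cd^2\log^2(2d/b).$$

A one-query experiment belongs to both restricted classes. Theorem 2.1 therefore follows from Proposition 2.3 and (3), with $k=1$ and $\kappa=\sqrt d$ for the query cap.

For the last result, put $s=\sqrt{1+2/d}$ and define on the unit ball
$$F_\theta(x)=\frac1d+\frac12|x|^2-\frac12\big(s-|\theta-x|\big)_+^2 .\tag{5}$$
With $\theta$ uniform on the unit sphere, this prior is active at $b=s-1\asymp1/d$ (Xu, 2026).

**Theorem 2.4 (Rounds on the dimple family).** *For this prior and every $k\ge1$,*
$$c\,\ell^{-8}\,d^{1+1/(2^k-1)}\le\Pi_b^{(k)}\le C(\log\log d)^2\,d^{1+1/(2^k-1)}.$$

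**Proof ideas.** A steep wall confines the learner to a small ball. The wall has an opening toward the minimizer, but the opening is invisible until the learner has enough overlap with that direction.

Inside the ball, $k$ affine pieces are visible only in a randomly oriented tube. Together they carry $O(\kappa)$ nats about the target, too little to locate the opening. Further information lies beneath the pieces, and getting beneath them takes more than $k$ rounds and about $d^2\kappa/b^2$ queries. The tube can be probed cheaply, but its orientation alone says essentially nothing about $A$.

**Scope.** These results concern the ratio (1) with Xu's target. They limit a method of analysis and do not improve the minimax regret bounds. The query threshold is sharp up to logarithms for our priors. We do not show that $d^{1/3}$ or $d^{5/2}/b^2$ is the exact end of the plateau for the full class.

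## 3 Consequences and the remaining question

| prior | ratio is $\widetilde\Omega(d^2)$ with | unrestricted value |
|---|---|---|
| dimple | one round, but not two | $\widetilde\Theta(d)$ |
| $Q_{k,k\ell^3}$ | $k$ rounds | $\widetilde O(kd)$ |
| $Q_{1,\sqrt d}$ | $d^{5/2}/(\ell^{11}b^2)$ queries | $O(d^{3/2})$ |

For every $k=d^{o(1)}$, the $k$-round value overestimates stopped complexity by a factor $d^{1-o(1)}$ on some convex prior. Xu's selection theorem shows that a state-dependent finite query cap loses arbitrarily little. The last row shows that this cap must sometimes reach $\widetilde\Omega(d^{5/2}/b^2)$, even to approximate the value within a factor $d^{0.49}$.

The remaining question is the shape of $\Lambda^{(k)}$ and $\Lambda^{[L]}$ beyond the plateau. In particular, does the full-class profile begin to fall at $L\approx d^{5/2}/b^2$, as it does on $Q_{1,\sqrt d}$?

## A Information inequalities

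A quantity is *negligible* if it is smaller than every fixed power of $1/d$, uniformly in the experiment and the parameters. For example, $e^{-c\ell}$ is negligible.

Let $S=\sum_t\xi_tv_t$ be a finite sum with predictable vectors satisfying $\sum|v_t|^2\le J$. Then
$$\mathbb E\big(|S|^2-8J\ell\big)_+\le7Je^{-2\ell}.\tag{6}$$
To see this, put $V=\sum v_tv_t^\top$ and average the mean-one variable $\exp(\langle\zeta,S\rangle-\zeta^\top V\zeta/2)$ over $\zeta\sim N(0,I/J)$. The average is at least $\exp(|S|^2/4J-1/2)$. Hence $\mathbb Ee^{|S|^2/4J}\le\sqrt e$, which gives (6).

We use the logarithmic Sobolev inequality
$$\operatorname{Ent}_\pi(f)\le\frac{s_\pi^2}{2}\int\frac{|\nabla f|^2}{f}\,d\pi .\tag{7}$$
It holds for $\pi=N(0,s_\pi^2I)$. It also holds with $s_\pi^2\le C/d$ for the uniform laws on the unit sphere and on $SO(d)$ with the Hilbert–Schmidt metric (Bakry, Gentil and Ledoux, 2014; Meckes, 2019).

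**Lemma A.1 (Information and rare sets).** *Let $\Gamma\sim\pi$, where $\pi$ satisfies (7). Let $Z$ be the transcript of a bounded number of observations $Y_t=\varphi_t(\Gamma)+\xi_t$, where $\varphi_t$ is predictable and $\lambda_t$-Lipschitz. Put $\mathcal J=s_\pi^2\sum\lambda_t^2$.*

*(a) $I(\Gamma;Z)\le\frac12\mathbb E\mathcal J$.*

*(b) Suppose $\mathcal J\le J$ almost surely, with $J\ge1$. If $\mathcal S_Z$ is a set determined by $Z$ and $\pi(\mathcal S_Z)\le e^{-100J\ell}$, then $\mathbb P(\Gamma\in\mathcal S_Z)\le2e^{-\ell}$.*

*Proof.* Let $q$ be the posterior density relative to $\pi$. At the true parameter,
$$S:=s_\pi\nabla\log q(\Gamma)=s_\pi\sum_t\xi_t\nabla\varphi_t(\Gamma).$$
Given $\Gamma$, this is a martingale sum. Applying (7) to $q$ and averaging proves (a).

For (b), put $t=32J\ell$ and $\chi=\min\{1,qe^{-2t}\}$. Since $\int q\,d\pi=1$, the variational formula for entropy gives $\int q\chi\log q\,d\pi\le\operatorname{Ent}_\pi(q\chi)$. Also $|\nabla\log(q\chi)|\le2|\nabla\log q|$. By (7) and (6),
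$$\mathbb E[\chi\log q]\le2\,\mathbb E[\chi|S|^2]\le16J\ell\,\mathbb E\chi+14Je^{-2\ell}.$$
Pointwise, $\chi\log q\ge t\chi-e^{-t}$. Thus $\mathbb P(q\ge e^{2t})\le\mathbb E\chi\le e^{-\ell}$. The event $\{\Gamma\in\mathcal S_Z,\ q<e^{2t}\}$ has probability at most $e^{2t-100J\ell}\le e^{-\ell}$. □

The next lemma allows arbitrarily accurate measurements in a few adaptively chosen directions.

**Lemma A.2 (Few strong directions).** *Let $g\sim N(0,I_n)$. Let $Z$ be the transcript of a bounded number of observations $Y_t=\varphi_t(\langle g,v_t\rangle)+\xi_t$, with $\varphi_t$ $1$-Lipschitz and $v_t$ bounded. Let $E_1\subset E_2\subset\cdots$ be subspaces, and assume that $\varphi_t,v_t,E_t$ are predictable. Write $E$ for the last subspace, $m=\dim E$, and $\mathcal J=\sum\operatorname{dist}(v_t,E_t)^2$.*

*(a) $\mathbb E\,|\mathbb E[g\mid Z]|^2\le2\,\mathbb Em+\mathbb E\mathcal J$.*

*(b) If $m,\mathcal J\le J$ almost surely, with $J\ge1$, then $\mathbb P(|P_Eg|^2\ge40J\ell^2)\le3e^{-\ell}$.*

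*Proof.* Build an orthonormal basis $e_1,\dots,e_m$ of $E$ as the subspaces grow, with $e_i$ added at time $t_i$. Put
$$z_i=\langle g,e_i\rangle,\qquad H_i=\sum_{j\le i}z_j^2,\qquad H=|P_Eg|^2.$$
After $t$ observations, the log posterior density has gradient $-g+S_t$, where $S_t=\sum_{j\le t}\xi_j\varphi_j'v_j$. Define $S=\sum_t\xi_t\varphi_t'P_{E_t^\perp}v_t$. Then $\mathbb E|S|^2\le\mathbb E\mathcal J$ and $\langle S_{t_i-1},e_i\rangle=\langle S,e_i\rangle$.

Integrate by parts along $e_i$ under the posterior before time $t_i$, and sum over $i$. For every bounded Lipschitz $\chi$,
$$\mathbb E\sum_i z_i^2\chi(H_i)=\mathbb E\sum_i\Big\{\chi(H_i)+2z_i^2\chi'(H_i)+z_i\chi(H_i)\langle S,e_i\rangle\Big\}.\tag{8}$$
Taking $\chi=1$ gives $\mathbb EH\le2\,\mathbb Em+\mathbb E|P_ES|^2$. Integration by parts under the final posterior gives $P_{E^\perp}\mathbb E[g\mid Z]=P_{E^\perp}\mathbb E[S\mid Z]$. Jensen's inequality now proves (a).

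For (b), take $\chi(r)=\min\{1,e^{r/\omega-\ell}\}$ with $\omega=40J\ell$, so that $0\le\chi'\le\chi/\omega$. From (8) and $zy\le z^2/4+y^2$,
$$\tfrac12\,\mathbb E\sum_iz_i^2\chi(H_i)\le\mathbb E\big[\chi(H)(m+|S|^2)\big]\le9J\ell\,\mathbb E\chi(H)+7Je^{-2\ell}.$$
On the other hand, $\sum_iz_i^2\chi(H_i)\ge\int_0^H\chi\ge\omega(\chi(H)-e^{-\ell})$. Hence $\mathbb E\chi(H)\le3e^{-\ell}$. □

Given $F$, the target has density at most $(c_Ab)^{-d}$ relative to the uniform law on $\mathcal C$ (Xu, 2026, Lemma A.1). In particular, the denominator of (1) is at most $Cd\log(2/b)$.

**Lemma A.3 (Coupling).** *If $(A,Z)$ agrees with another pair $(A',Z')$ with probability at least $1-\delta$, then*
$$I(A;Z)\le I(A';Z')+C(\delta+e^{-d})\,d\log(2/b).$$

*Proof.* Let $\delta'\le\delta$ be the probability of disagreement. Conditioning on its indicator changes either mutual information by at most $\delta'\log(e/\delta')$. Given agreement, the two informations are equal. Given disagreement, $(A,Z)$ has density at most $(c_Ab)^{-d}/\delta'$ relative to $\mathrm{Unif}(\mathcal C)\otimes P_Z$, so its mutual information is at most the logarithm of this number. Finally, $\delta'\log(1/\delta')\le\delta'd+e^{-d}$. □

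**Lemma A.4 (A direction is progress).** *Suppose $A\ne0$ has a rotation-invariant law, and $v$ is a unit vector determined by $Z$. If $\mathsf M\cup\{\langle v,A\rangle\ge c_0|A|\}$ has probability at least $c_0$, for a fixed $c_0>0$, then the denominator of (1) is $\Omega(d)$.*

*Proof.* Either $\mathbb P(\mathsf M)\ge c_0/2$, or the second event has probability at least $c_0/2$. Under $P_A\otimes P_Z$ that event has probability at most $e^{-c_0^2d/2}$. Apply data processing. □

## B Proof of the separation

### B.1 A wall with a hidden opening

Put $\eta=(1-\vartheta)/4$, $h=1-2\eta>\vartheta$, and $\lambda_0=c_A/h<1$. For $\lambda_0\le R\le(3+\lambda_0)/4$, let $\varrho$ be piecewise linear with values $0,R,1$ at $0,\lambda_0,1$. It is concave and satisfies $\varrho(\lambda)\le1-(1-\lambda)/4$.

For $w\in\mathbb R^n$, $r>0$ and $K\ge8$, define
$$\Phi_{w,r,R,K}(y)=\min_{0\le\lambda\le1}\Big\{h\lambda+K\Big(\frac{|y-(1-\lambda)w|}{r}-\varrho(\lambda)\Big)_+\Big\}.\tag{9}$$
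The expression in braces is jointly convex in $(y,\lambda)$. Hence $\Phi$ is convex. It is also nonnegative, $K/r$-Lipschitz, and zero at $w$.

**Lemma B.1.**

*(a) For every $y$,*
$$h\Big(1-\frac{|y|+2r}{|w|}\Big)\le\Phi(y)\le h+K(|y|/r-1)_+ .$$

*(b) If $\langle w,y\rangle\le r|y|/8$, then $\max\{h,\Phi(y)\}=h+K(|y|/r-1)_+$.*

*(c) The set $\{\Phi\le c_A\}$ contains the ball $B$ with center $(1-\lambda_0)w$ and radius $rR$. If $R\ge1/4$, its volume is at most*
$$\big(1+D\sqrt n\,e^{-(n-1)/(2D^2)}\big)\operatorname{vol}B,\qquad D=8|w|/r.$$

*Proof.* The choice $\lambda=1$ gives the upper bound in (a). If $\Phi(y)\le h$, the minimizing $\lambda$ satisfies $(1-\lambda)|w|\le|y|+2r$. This gives the lower bound.

For (b), assume $|y|\ge r$. Projecting on $y/|y|$ gives
$$|y-(1-\lambda)w|/r-\varrho(\lambda)\ge|y|/r-1+(1-\lambda)/8 .$$
Since $K\ge8$, the minimum is attained at $\lambda=1$.

For (c), the sublevel set is the convex hull of $B$ and the ball of radius $rc_A/K$ at $w$. When $R\ge1/4$, this radius is at most $rR/2$. Rescale so that $B$ has radius one. The set then lies in the hull of $B$ and a point at distance $D$ from its center. If $D>1$, the part outside $B$ fits in a cylinder of length $D$ and radius $\sqrt{1-D^{-2}}$. If $D\le1$, there is no such part. □

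### B.2 The prior

The ratio (1) is invariant under scaling of the domain, so we work on the ball of radius $2\sqrt d/(1-\lambda_0)$. Set $n=n_1=\lfloor d/2\rfloor$, $n_2=d-n$, $R_0=(1+\lambda_0)/2$, and
$$r_1=\ell\sqrt\kappa,\quad r_2=\ell,\quad r_3=\frac{2r_1}{\lambda_0},\quad K=\ell^2\sqrt k,\quad \sigma=\sqrt{\frac{k}{n\kappa}},\quad s_j^2=\frac{1-r_j^2R_0^2/n_j}{(1-\lambda_0)^2}.$$
All three radii are $O(\ell d^{1/4})$. Draw independently:

- a Haar rotation $U\in SO(d)$;
- vectors $w_j\sim N(0,s_j^2I_{n_j})$ for $j=1,2$;
- radii $R_j=R_0\chi_{n_j+2}/\sqrt{n_j}$ for $j=1,2$, where $\chi_\nu$ is a chi variable with $\nu$ degrees of freedom;
- vectors $g_1,\dots,g_k\sim N(0,I_n)$.

Write $w=(w_1,w_2)$, $\theta=U^\top w$, and $Ux=(u,y)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. Define
$$a_i=\frac2n w_1+\sigma g_i,\qquad P(u)=\max_{1\le i\le k}\Big\{1-\frac{(i-1)\eta}{k}-\langle a_i,u\rangle\Big\},$$
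and
$$F(x)=b\max\Big\{\Phi_{w_1,r_1,R_1,K}(u),\ \Phi_{w_2,r_2,R_2,K}(y),\ \Phi_{w,r_3,\lambda_0,d}(Ux),\ P(u)\Big\}.\tag{10}$$

Let $\mathcal G$ be the event that, for all $i$ and $j$,
$$\Big|\frac{|w_j|^2}{n_js_j^2}-1\Big|\le\sqrt{\ell/d},\qquad |R_j-R_0|\le\frac{1-\lambda_0}4,\qquad |g_i|\le2\sqrt n,\qquad |\langle g_i,w_1\rangle|\le\sqrt\ell\,|w_1|.$$
Its complement has negligible probability. The prior $Q_{k,\kappa}$ is the law of $F$ given $\mathcal G$, and it is rotation invariant. On $\mathcal G$,
$$|a_i|\le C\sqrt{k/\kappa}\le C\ell^{-3/2},\qquad \langle a_i,(1-\lambda_0)w_1\rangle\ge2-o(1).\tag{11}$$
Thus $\min F=F(\theta)=0$ and $F(0)=b$. The loss is $bd/\ell$-Lipschitz and at most $bd^{3/2}\le1$. After scaling to the unit ball it is $1$-Lipschitz.

Call $x$ *typical* if
$$\langle w_1,u\rangle\le r_1|u|/8\quad\text{and}\quad\langle w_2,y\rangle\le r_2|y|/8.$$
These conditions imply $\langle w,Ux\rangle\le r_3|x|/8$. Applying Lemma B.1(a,b) to the first wall gives, on $\mathcal G$,
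$$F(x)\ge(h-o(1))\,b\quad\text{if $x$ is typical or }|x|\le5r_3.\tag{12}$$
Each fixed $x$ is typical outside a negligible event. Hence the prior is active at scale $b$.

**Lemma B.2 (The target ignores the tube).** *Under the unconditioned law, let $B_j$ be the ball with center $(1-\lambda_0)w_j$ and radius $r_jR_j$. Let $A'$ be uniform on $U^\top(B_1\times B_2)$. Then $A'\sim N(0,I_d)$ independently of $U$. For parameters in $\mathcal G$, the conditional laws of $A$ and $A'$ are at negligible total variation distance.*

*Proof.* The first $n_j$ coordinates of a uniform unit vector in $\mathbb R^{n_j+2}$ are uniform in the unit ball. A uniform point of $B_j$ is therefore $(1-\lambda_0)w_j$ plus an independent $N(0,r_j^2R_0^2I/n_j)$ vector. By the choice of $s_j$, the vector $UA'$ is standard Gaussian and independent of $U$. The same then holds for $A'$.

On $\mathcal G$, all three walls are at most $c_A$ on $B_1\times B_2$. Also $|a_i|r_1\sqrt{\ell/n}=o(1)$. By (11) and concentration in $B_1$, we have $P\le0$ on all but a negligible fraction of that ball. Conversely, Lemma B.1(c), with $D\le C\sqrt d/\ell$, shows that $\{F\le c_Ab\}$ has negligible relative volume outside $U^\top(B_1\times B_2)$. □

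### B.3 Proof of the lower bounds (3)

Fix an experiment in either restricted class. If $\mathbb EN>d^4/b^2$, its ratio exceeds $d^2$. Otherwise put $N_0=\lceil d^9/b^4\rceil$, so that $\mathbb P(N>N_0)\le b^2/d^5$.

Define an *ideal run* as follows. Draw the parameters without conditioning. Run the same policy, including its stopping rule, for at most $N_0$ queries on the function
$$F^0(x)=b\max\Big\{h+K\big(\tfrac{|u|}{r_1}-1\big)_+,\ h+K\big(\tfrac{|y|}{r_2}-1\big)_+,\ h+d\big(\tfrac{|x|}{r_3}-1\big)_+,\ \min\{K,P(u)\}\Big\}.$$
Let $Z'$ and $N'$ be its transcript and length.

If $|x|>2r_3$, the third term dominates. If $|y|>2r_2$, the fourth term is irrelevant. The vectors $a_i$ therefore matter only at *exposed* points, meaning those with $|x|\le2r_3$ and $|y|\le2r_2$.

On $\mathcal G$, we have $P\le K$ when $|x|\le2r_3$, and $P\le d$ everywhere. Lemma B.1(b) then gives
$$F^0(x)=\max\{bh,F(x)\}\quad\text{for typical }x.\tag{13}$$
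Call $x$ *open* if $F^0(x)=bh$. An open point is exposed and satisfies $|u|\le r_1$ and $P(u)\le h$. By (13), the two functions agree at typical points that are not open.

**Step 1: all ideal queries are typical.** The ideal run is determined by $U$, the $a_i$, the noise and the coins. Given these, $w_2$ retains its prior law, and $w_1$ is Gaussian with covariance at most $s_1^2I$. The conditional mean of $w_1$ is a centered isotropic Gaussian vector with coordinate variance at most $C\kappa/n$. Its norm is at most $C\sqrt\kappa$ outside a negligible event.

A Gaussian tail bound and a union bound now show that all queries and the returned action are typical, outside a negligible event.

**Step 2: exposed queries span few directions.** Start with $E_0=\{0\}$. If $X_t$ is exposed and $\operatorname{dist}(X_t,E_{t-1})>C_0r_2$, *select* it and set $E_t=E_{t-1}+\mathbb RX_t$. Otherwise set $E_t=E_{t-1}$. Let $m$ be the number of selected queries.

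For a large constant $C_0$, every fixed sequence of at most $N_0$ queries satisfies
$$\mathrm{Haar}\{U:m\ge j\}\le e^{-dj},\qquad1\le j\le d/4.\tag{14}$$
To prove this, fix the indices of the first $j$ selections, and let $e_1,\dots,e_j$ be their Gram–Schmidt directions. Given $Ue_1,\dots,Ue_{i-1}$, choose a subspace $V$ of the second block that is orthogonal to these vectors and has dimension $q=\lceil d/4\rceil$. Exposure of the $i$th selection forces $|P_VUe_i|\le2/C_0$.

The conditional density of $P_VUe_i$ is at most $(d/2\pi)^{q/2}$. A $q$-dimensional ball of radius $t$ has volume at most $(2\pi et^2/q)^{q/2}$. The conditional probability is thus at most $(16e/C_0^2)^{q/2}\le e^{-2d}$. Multiplying over $i$ and summing over at most $N_0^j$ index choices proves (14).

Condition on the $a_i$. Outside a negligible event they have norm at most one. Then $F^0(x)$ is $Cb\ell^2\sqrt{k\kappa}$-Lipschitz in $U$, because it depends on $U$ only when $|x|\le2r_3$. Lemma A.1 applies with
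$$\mathcal J_U\le Cb^2\ell^4k\kappa N'/d.\tag{15}$$
Put $\tilde m=\min\{m,\lfloor d/4\rfloor\}\ge m/5$. If $U$ were independent of $Z'$, (14) would give $\mathbb Ee^{d\tilde m/2}\le1+2e^{-d/2}$. The variational formula for mutual information and Lemma A.1(a) therefore give
$$\mathbb Em\le Cb^2\ell^4k\kappa\,\mathbb EN'/d^2.\tag{16}$$
Negligible terms have been absorbed, since $N'\ge1$.

**Step 3: information about the target.** Write $\bar g=k^{-1}\sum g_i$, $g=\sqrt k\,\bar g$, and $\Delta=(g_i-\bar g)_{i\le k}$. Then $g\sim N(0,I_n)$ is independent of $(U,\Delta,w_1)$, and
$$a_i=\bar a+\sigma\Delta_i,\qquad \bar a=\frac{2w_1}n+\frac g{\sqrt{n\kappa}}.$$

Condition on $(U,\Delta,w_1)$ and apply Lemma A.2. Take $v_t=bu_t/\sqrt{n\kappa}$ at exposed queries and $v_t=0$ at the others. As subspaces use $E_t'$, the first-block projections of $UE_t$. Every exposed query has $\operatorname{dist}(u_t,E_t')\le C_0r_2$, so
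$$\mathcal J_g\le Cb^2\ell^2N'/(d\kappa).\tag{17}$$

Given $(U,\Delta)$, the transcript depends on $w_1$ only through $\bar a$. By Gaussian integration by parts, its score with respect to $w_1$ is
$$2\sqrt{\kappa/n}\;\mathbb E[g\mid Z',U,\Delta,w_1].$$
Now (7), Lemma A.2(a), (16) and (17) give
$$I(w_1;Z'\mid U,\Delta)\le\frac{C\kappa}d\big(\mathbb Em+\mathbb E\mathcal J_g\big)\le Cb^2\,\mathbb EN'\Big(\frac{\ell^4k\kappa^2}{d^3}+\frac{\ell^2}{d^2}\Big).$$

By Lemma B.2 and the construction, $A'$ is independent of $(U,\Delta)$. It is also independent of $Z'$ given $(U,\Delta,w_1)$. Since $k\kappa^2\le d$,
$$I(A';Z')\le I(A';Z'\mid U,\Delta)\le I(w_1;Z'\mid U,\Delta)\le C\ell^4b^2\,\mathbb EN'/d^2.\tag{18}$$

**Step 4: no ideal query is open, outside a negligible event.** This is the only step that uses the restriction on the experiment.

*At most $k$ rounds.* Consider an auxiliary run in which round $j$ uses only the first $j$ pieces of $P$. Its $j$th list is independent of $g_j,\dots,g_k$. Outside a negligible event, every exposed point among the first $N_0$ entries of that list satisfies, for all $i\ge j$,
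$$|\langle a_i,u\rangle|\le Cr_3\big(d^{-1/2}+\sigma\sqrt\ell\big)\le C\Big(\ell\sqrt{\kappa/d}+\ell^{3/2}\sqrt{k/d}\Big)=o(1/k).$$
The last estimate uses $\kappa\le\sqrt{d/k}$ and $k\le d^{1/3}/\ell^2$. At these points, piece $j$ exceeds every later piece and exceeds $h$. By induction on $j$, the auxiliary and ideal runs coincide and contain no open query.

*At most $d^2\kappa/(\ell^{11}b^2)$ queries.* Here (15) gives $\mathcal J_U\le Cd^2/\ell^7$. Put $m_0=\lceil d/\ell^5\rceil$. By (14) and Lemma A.1(b), the event $m\ge m_0$ is negligible.

Also $\mathcal J_g\le Cd/\ell^9\le m_0$. Apply Lemma A.2(b) to the run stopped before its $m_0$th selection. Outside a negligible event, the final subspace $E'$ satisfies $|P_{E'}g|^2\le Cd/\ell^3$, and $|g|,|w_1|\le C\sqrt d$. Any open query would then satisfy
$$\langle\bar a,u\rangle\le\frac{2|w_1|r_1}{n}+\frac{|P_{E'}g|\,r_1+C_0r_2|g|}{\sqrt{n\kappa}}\le C\Big(\ell\sqrt{\kappa/d}+\ell^{-1/2}+\frac{\ell}{\sqrt\kappa}\Big)=o(1).$$
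But averaging the pieces in $P(u)\le h$ gives $\langle\bar a,u\rangle\ge\eta$, a contradiction.

**Step 5: return to the true experiment.** Couple the two runs using the same noise and coins, and the same parameters on $\mathcal G$. By Steps 1 and 4 and (13), they agree through query $N_0$ outside a negligible event. Hence $\mathbb EN'\le2\,\mathbb EN$.

With Lemma B.2, we may arrange that $(A,Z)=(A',Z')$ and that any returned action is typical, outside an event of probability $\delta\le2b^2/d^5$. By (12),
$$\gamma b\,\mathbb P(\mathsf M)\ge\mathbb E[F(x_Z)\mathbf 1_{\mathsf M}]\ge\vartheta b\,(\mathbb P(\mathsf M)-\delta).$$
Thus $\mathbb P(\mathsf M)\le C\delta$. Lemma A.3 and (18) give
$$I(A;Z)+d\,\mathbb P(\mathsf M)\le C\ell^4b^2\,\mathbb EN/d^2,$$
which proves (3). □

### B.4 Proof of the upper bound (4)

We give a two-stage schedule and stop it at the first hit. Stopping can only reduce its cost.

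**Stage 1: a weak direction.** Put $\delta=r_2/4$, $r=4r_3$, and $\theta'=(1-\lambda_0)\theta$. Let $F_\delta$ be the average of $F$ over balls of radius $\delta$. By (11), (12) and Lemma B.1,
$$F_\delta(\theta')\le c_Ab,\qquad F_\delta(0)\le2b,\qquad F_\delta(x)\ge\vartheta b\quad(|x|\le r).$$

Run dual averaging (Nesterov, 2009) on the ball of radius $r$ for $N=\lceil C_1d^2\kappa/b^2\rceil$ steps, using the estimator of Flaxman, Kalai and McMahan (2005). That is, query $x_t+\delta V_t$ with $V_t$ uniform on the unit sphere, and set $\hat g_t=(d/\delta)Y_tV_t$. Given $F$ and the past, this estimator has mean $\nabla F_\delta(x_t)$ and second-moment matrix at most $(2d/\delta^2)I$.

With step size $\alpha$, the usual regret inequality is
$$\sum_t\langle\hat g_t,x_t-x\rangle\le\mathcal R:=\frac{r^2}{2\alpha}+\frac\alpha2\sum_t|\hat g_t|^2\qquad(|x|\le r).$$
Optimizing $\alpha$ gives $\mathbb E\mathcal R\le2rd\sqrt N/\delta\le CNb/\sqrt{C_1}$.

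Let $G=-\sum\hat g_t$. Maximizing the left side over $x$ and using convexity gives
$$\langle G,\theta'\rangle\ge r|G|+Nb(\vartheta-c_A)-\mathcal R+\sum_t\langle\hat g_t-\nabla F_\delta(x_t),\,x_t-\theta'\rangle.$$
The last sum has mean zero and variance at most $CNd^2/\delta^2$. Take $C_1$ large. By Markov's and Chebyshev's inequalities, with probability at least $3/4$ the vector $v=G/|G|$ satisfies $\langle v,\theta\rangle\ge4r_3$.

Comparison with $x=0$ gives $\mathbb E\sum F_\delta(x_t)\le CNb$. Sphere and ball averages of $F$ differ by at most $\operatorname{Lip}(F)\,\delta/d\le b$. This stage therefore contributes at most $Cd^2\kappa$ to the numerator of (1).

**Stage 2: reading the outer wall.** Let $\hat\theta=\theta/|\theta|$ and $\rho=r_3(1-h/d)/|\theta|$. Query each of
$$z_0=\tfrac{\sqrt d}{2}\,v,\qquad z_i=z_0+\tfrac{\sqrt d}4\,e_i\quad(1\le i\le d)$$
exactly $\lceil\ell^2/(b^2d)\rceil$ times, where $e_i$ are the coordinate vectors. This uses $O(\ell^2/b^2)$ queries and adds $O(\ell^2d^{3/2})$ to the numerator.

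Suppose Stage 1 succeeds and $\langle v,\hat\theta\rangle\le1/4$. Outside a negligible event, $\max_i|\hat\theta_i|\le\sqrt{\ell/d}=o(\rho)$. Every cosine $t_i=\langle\hat\theta,z_i\rangle/|z_i|$ then lies in $[2\rho,2/3]$. The third term of (10) dominates at these points, and minimizing in (9) gives
$$F(z_i)=b\Big\{h-d+\frac{d|z_i|}{r_3}\cos(\arcsin t_i-\arcsin\rho)\Big\}.$$

Outside a negligible event, all empirical means are accurate to $b\sqrt{d/\ell}$. The displayed cosine is therefore known to within $C\rho/\sqrt{d\ell}$. Its argument is at least $\rho$, so the argument is known to within $C/\sqrt{d\ell}$. On $\mathcal G$, the number $\rho$ is known in advance to within $C\rho\sqrt{\ell/d}$.

Thus every $t_i$, and hence every coordinate of $\hat\theta$, is recovered to within $o(d^{-1/2})$.

Return $v$ or the normalized estimate of $\hat\theta$, according to a fair coin. With constant probability the returned vector has inner product at least $1/4$ with $\hat\theta$. By Lemma B.2, $A/|A|=\hat\theta+o(1)$ outside a negligible event. Lemma A.4 gives a denominator of at least $cd$, proving (4). □

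## C Proof of the one-query bound

Place the centroid of $\mathcal C$ at the origin, so that $-\mathcal C\subset d\,\mathcal C$. Put $\varepsilon=cb/d^7$ for a small $c$. Let $\pi_0$ be the gauge of $(1-\varepsilon)\mathcal C$, and set $\pi=\max\{1,\pi_0\}$.

For a convex loss $f$, the function $t\mapsto tf(x/t)$ is convex, takes values in $[0,t]$, and is defined down to $(1-\varepsilon)\pi(x)$. Its slope on $t\ge\pi(x)$ is therefore at least $-1/\varepsilon$. Consequently
$$\tilde f(x):=\pi(x)f\Big(\frac x{\pi(x)}\Big)+\frac{\pi(x)-1}\varepsilon=\min_{t\ge\pi(x)}\Big\{tf(x/t)+\frac{t-1}{\varepsilon}\Big\}$$
is convex on $\mathbb R^d$. It satisfies $0\le\tilde f\le2\pi/\varepsilon$ and $\min f\le\min\tilde f\le\min f+\varepsilon$.

**The query law.** Let $f_0=\mathbb EF$, fix $\tau\in[\varepsilon,1]$, and let $W\sim N(0,I_d)$. Choose $(\mu,S)$ with $\det S>0$ to minimize
$$\mathbb E\tilde f_0(\mu+SW)-\frac\tau d\log\det S.$$
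A minimizer exists because $\tilde f_0$ grows linearly. For $g(z)=\tilde f_0(\mu+Sz)$, stationarity gives
$$\mathbb E\nabla g(W)=0,\qquad\mathbb E[\nabla g(W)W^\top]=\frac\tau dI.\tag{19}$$
By convexity, $\mathbb Eg(W)\le\min g+\tau$.

Write $\pi_W=\pi(\mu+SW)$ and query $X=(\mu+SW)/\pi_W$. Then
$$\mathbb Ef_0(X)\le\min f_0+2\tau,\qquad\mathbb E(\pi_W-1)\le3\varepsilon.$$

We also need two moment bounds. Since $\pi_0(-\mu)\le d\pi_0(\mu)\le2d$, we have $\mathbb E\pi_0(SW)\le Cd$. The Gaussian mean of a nonnegative sublinear function is at least its Lipschitz constant divided by $\sqrt{2\pi}$. Thus $\pi_W$ is $Cd$-Lipschitz in $W$, and the convex function $g$ is $Cd/\varepsilon$-Lipschitz. Moreover,
$$\mathbb E(\pi_W-1)^4\le\big(\mathbb E(\pi_W-1)\;\mathbb E(\pi_W-1)^7\big)^{1/2}\le C.$$

**Detecting a lower minimum.** We claim that every convex loss $f$ satisfies
$$\min f<\min f_0-4\tau\ \Longrightarrow\ \delta^2:=\mathbb E(f-f_0)^2(X)\ge\frac{c\tau^2}{d^2\log(d/\varepsilon)}.\tag{20}$$

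Let $g_1(z)=\tilde f(\mu+Sz)$ be minimized at $te$, where $t\ge0$ and $|e|=1$. Let $\mathsf N$ be the standard normal distribution function, and put $\omega=2\mathsf N(\langle e,W\rangle)$. This weight lies in $[0,2]$ and has mean one. Averaging tangent planes of $g_1$ gives
$$\min g_1\ge\mathbb E\big[\omega\,(g_1-\langle\nabla g_1,W\rangle)\big]+t\,\mathbb E[\omega\,\partial_eg_1].\tag{21}$$
We have $(g_1-g)(W)=\pi_W(f-f_0)(X)$. By Gaussian integration by parts and Hölder's inequality, replacing $g_1$ by $g$ changes the two expectations by at most $C\sqrt d\,\delta$ and $C\delta$, respectively.

The variable $g(0)-g(W)+\langle\nabla g(W),W\rangle$ is nonnegative, and (19) bounds its mean by $\tau$. For $g$, the first expectation in (21) is therefore at least $g(0)-2\tau$.

For the second, let $\phi(y)=\mathbb E[\partial_eg\mid\langle e,W\rangle=y]$. This function is nondecreasing, has mean zero, and is bounded by $Cd/\varepsilon$. Furthermore,
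$$\int\mathsf N'\,d\phi=\frac\tau d,\qquad\mathbb E[\omega\,\partial_eg]=\int\mathsf N(1-\mathsf N)\,d\phi .$$
At least half of the first integral comes from $|y|\le C\sqrt{\log(d/\varepsilon)}$. Since $\mathsf N(1-\mathsf N)\ge c\,\mathsf N'/(1+|y|)$, the second integral is at least $c\tau/(d\sqrt{\log(d/\varepsilon)})$.

If the conclusion of (20) fails for a sufficiently small constant, then (21) gives $\min g_1\ge g(0)-3\tau$. Hence $\min f\ge\min f_0-4\tau$, which proves (20).

**Choosing the level.** Put $f_A=\mathbb E[F\mid A]$ and $D=\min f_0-\min f_A\le1$. Since $\mathbb E\min f_A\le\mathbb EF(A)$, activity gives $\mathbb ED\ge(\vartheta-c_A)b$. Integrating the tail of $D$ shows that some $\tau\in[(\vartheta-c_A)b/8,\,1]$ satisfies
$$\tau\,\mathbb P(D>4\tau)\ge cb/\log(2/b).$$
Given $X$, the observation is sub-Gaussian with variance proxy $5/4$. The variational formula for relative entropy and (20) give
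$$I(A;X,Y)\ge c\,\mathbb E(f_A-f_0)^2(X)\ge\frac{c\,\tau b}{d^2\log^2(2d/b)}.$$
The numerator of (1) is at most $b^2+b(b+2\tau)\le Cb\tau$. This proves Proposition 2.3. □

## D Proof of the dimple hierarchy

Put $\nu=1/(2^k-1)$. Expanding (5) gives
$$F_\theta(x)\ge s|\theta-x|+\langle\theta,x\rangle-1\ge b(1-\langle\theta,x\rangle).\tag{22}$$
It follows that $\langle\theta,A\rangle\ge1-c_A$, and that the component of $A$ orthogonal to $\theta$ has squared norm at most $3b$. In particular, $A/|A|=\theta+o(1)$.

### D.1 Lower bound

Write $F_\theta(x)=\Psi(|x|,\langle\theta,x\rangle)$, where
$$\Psi(r,z)=\frac1d+\frac{r^2}2-\frac{H^2}2,\qquad H=\big(s-\sqrt{1+r^2-2z}\big)_+.$$
Suppose $1\le K\le d/4$ and $-r\le z\le r\sqrt{K/d}$. Then $H\le3K/d$ and $H\le b+r/2$. Hence
$$|\partial_z\Psi|\le4K/d,\qquad\Psi\ge\tfrac14(d^{-1}+r^2).\tag{23}$$

Give a query the weight $\omega(x)=(1+d|x|^2)/d^4$. For a budget $B$ and levels $K_1\le\dots\le K_k$, define an ideal run. In round $j$ it uses the mean
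$$\Psi\Big(|x|,\ \min\{\langle\theta,x\rangle,\,|x|\sqrt{K_j/d}\}\Big),$$
and it stops before its total weight $W$ would exceed $B$. By (23), Lemma A.1 applies to its first $j$ rounds with $\mathcal J\le CK_j^2W\le CK_j^2B$.

We choose the parameters so that the minimum clips no query, outside a negligible event. Recall that the cap $\{\langle\theta,e\rangle>\sqrt{K/d}\}$ has measure at most $e^{-K/2}$.

*Case $d^\nu\ge\ell^3$.* Take
$$B=d^\nu/\ell^3,\qquad K_1=\ell,\qquad K_{j+1}=\ell^2BK_j^2.$$
Then $\ell^2BK_j=(\ell^3B)^{2^{j-1}}$, so $BK_k^2=d/\ell$. At most $d^5$ entries of any list can be used.

Clipping in the first round has negligible probability by a union bound. The parameters that would cause clipping in round $j+1$ form a set determined by the first $j$ rounds, of measure at most $d^5e^{-K_{j+1}/2}$. Lemma A.1(b), with $J=CBK_j^2$, shows that $\theta$ lies in this set with negligible probability.

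*Case $d^\nu<\ell^3$.* Take $B=\ell^{-4}$ and $K_j=\ell^2$ for every $j$. Then $\mathcal J\le C$ throughout. Apply Lemma A.1(b) before each of the at most $d^4$ queries.

In both cases Lemma A.1(a) gives
$$I(A;Z')\le I(\theta;Z')\le C(d/B)\,\mathbb EW.$$
The budget stops the run with probability at most $2\,\mathbb EW/B$. Since $W\ge d^{-4}$, negligible terms can be absorbed. Lemma A.3 and (23) then give
$$I(A;Z)\le\frac{Cd\log d}{B}\,\mathbb EW,\qquad b\,\mathbb ER\ge cd^2\,\mathbb EW.$$

It remains to bound the hit term. On $\mathsf M$, (22) forces $|\mathbb E[\theta\mid Z]|\ge1-\gamma$. By symmetry, $\mathbb E[A\mid\theta]=t\theta$ for a constant $t\ge1-c_A$. The law of $A$ is rotation invariant in the unit ball, so it is $1/d$-sub-Gaussian. Therefore
$$I(A;Z)\ge\frac d2\,\mathbb E\,|\mathbb E[A\mid Z]|^2\ge cd\,\mathbb P(\mathsf M).$$
The ratio is at least $cdB/\log d\ge cd^{1+\nu}/\ell^8$. □

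### D.2 Upper bound

By monotonicity we may assume $k\le\lceil\log_2\log_2d\rceil+1$, because $d^\nu\le2$ at that value. Set
$$B=d^\nu,\qquad K_1=1,\qquad K_{j+1}=BK_j^2,\qquad t_j=\sqrt{K_j/d}.$$
Then $K_{k+1}=d$, and $t_j\le d^{-1/4}$ for $j\le k$. Starting from $v_1=0$, we construct unit vectors with $\langle\theta,v_{j+1}\rangle\ge\min\{t_{j+1},1/8\}$.

In round $j$, make $\lceil C_1kd^4B/K_j\rceil$ queries
$$x=\frac{t_j}2v_j+\frac{t_j}4V,$$
with independent uniform unit vectors $V$. Let $\hat\mu$ be the average of $(4d/t_j)(d^{-1}+|x|^2/2-Y)V$.

The mean $\mu$ of this estimator is the average of $H\,(\theta-x)/|\theta-x|$ over the ball with center $t_jv_j/2$ and radius $t_j/4$. Here
$$H=\frac{(2/d+2\langle\theta,x\rangle-|x|^2)_+}{s+|\theta-x|}.$$
If the earlier rounds succeeded, then $H\ge t_j^2/10$ on the half of the ball facing $\theta$. Throughout the ball, $\langle\theta,\theta-x\rangle\ge|\theta-x|/2$. Thus
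$$\langle\theta,\mu\rangle\ge\max\{|\mu|/2,\ t_j^2/40\}.$$

The error $\zeta=\hat\mu-\mu$ has covariance at most $32I/(C_1kd^2B)$. Note that $(t_j^2/t_{j+1})^2=1/(dB)$. For large $C_1$, Chebyshev's inequality gives
$$|\langle\theta,\zeta\rangle|\le\frac{t_j^2}{80},\qquad|\zeta|\le\frac{t_j^2}{160\,t_{j+1}}$$
with probability at least $1-1/(2k)$. On this event, $v_{j+1}=\hat\mu/|\hat\mu|$ has the required overlap.

Each query in round $j$ has regret at most $2K_j/d$, whether or not the earlier rounds succeeded. The numerator of (1) is therefore at most $Ck^2d^2B$. With probability at least $1/2$, either a hit stops the schedule or $\langle\theta,v_{k+1}\rangle\ge1/8$. Lemma A.4 gives a ratio of at most $Ck^2d^{1+\nu}$. □
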